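\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Bbd}{\mathcal{B}_{\mathtt{bd}}}
\newcommand{\Bbt}{\mathcal{B}_{\mathtt{btdsc}}}
\newcommand{\Bsc}{\mathcal{B}_{\mathtt{bdsc}}}
\newcommand{\Spre}{S_{\mathtt{pre}}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Eigenvalue Bounds for Preconditioned\\
Saddle Point Problems in Phase Separation Modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active set solvers for the Cahn--Hilliard equation with obstacle potential lead
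to truncations of a saddle point matrix built from two symmetric positive
definite matrices and a positive parameter. Kumar bounded the eigenvalues of the
untruncated matrix under three preconditioners with exact block solves. We give a
shorter proof of these bounds. For the first preconditioner, we square the two
rows of the eigenvalue equation in a suitable norm and add them. The mixed terms
cancel, and both bounds in $1/\sqrt2\le|\lambda|<1$ follow from one elementary
inequality. The same inequality, together with the triangle and Cauchy--Schwarz
inequalities, handles the two Schur complement preconditioners. No auxiliary
eigenvalue problem, determinant or derivative is needed. We correct two endpoint
claims in the original statements and, for the two symmetric preconditioners,
recover the bounds on the extreme eigenvalues after truncation.
\end{abstract}

\noindent\textbf{\textit{Subject Classification: }}65F08, 65F10, 15A42

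\section{Introduction}

The Cahn--Hilliard equation \cite{CH} describes how a binary alloy separates into
two phases. With an obstacle potential \cite{BE}, each time step is a variational
inequality, which can be solved by the nonsmooth Newton method of Gr\"aser and
Kornhuber \cite{GK}. Up to scaling and a rank one correction, the linear systems
in this method are truncations of
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}K&M\\ M&-\eta K\end{pmatrix},
\end{equation}
where $K$ and $M$ are symmetric positive definite and $\eta>0$.

Kumar \cite{Kumar} studies three preconditioners for $\cA$. The central estimate
\cite[Theorem~5.1]{Kumar} is that, for a block diagonal preconditioner applied
exactly, the eigenvalues of the preconditioned untruncated matrix have modulus
between $1/\sqrt2$ and $1$. This preconditioner and the bound with closed
intervals are due to Zulehner \cite[Section~4.1]{Zulehner}; see also Bai, Chen
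and Wang \cite{BCW}. Theorems~5.2--5.4 of \cite{Kumar} are companion estimates
for two preconditioners based on the Schur complement approximation of Pearson
and Wathen \cite{PW}, which was adapted to the Cahn--Hilliard problem in
\cite{BSB}.

Two methods are in use for such estimates. The first solves an auxiliary
eigenvalue problem for $K$ and $M$, expresses the required eigenvalues as
functions of the auxiliary ones, and finds the range of these functions. It is
used in \cite{Kumar}, and in \cite{BDS} for a related system. For the third
preconditioner it involves two derivatives of the square root of a quartic. The
second method proves an inf-sup condition with a specially constructed test
vector, as Krendl, Simoncini and Zulehner \cite[Section~5]{KSZ} do for a control
problem. It needs a separate argument for the upper bound.

Our goal is a proof that needs neither an auxiliary spectrum nor a constructed
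test vector. We observe that the block rows of \eqref{eq:A}, after scaling, have
opposite mixed terms when they are squared in the norm defined by $K^{-1}$. Their
sum expresses $\lambda^2$ as a quotient from which the lower bound, the strict
upper bound and the case of equality are all read off. The inequality used to
read them off, Lemma~\ref{lem:key}, is that of Pearson and Wathen \cite{PW}, and
we include its two-line proof. Our contribution is the reduction of the block
diagonal bound to this inequality, and a Cauchy--Schwarz argument that replaces
the calculus for the third preconditioner.

Two endpoint claims in \cite{Kumar} are false as printed. Theorem~5.1 there
excludes $\pm1/\sqrt2$, although its proof does not. We show that the exclusion
is correct exactly when $K-\eta^{-1/2}M$ is nonsingular, and that the same holds
for the strict inequality in Corollary~5.3 there. Theorem~5.3 there excludes the
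eigenvalue $1$, which is always present. With these corrections, we prove
Theorems~5.1--5.4, their corollaries and the truncation Lemma~5.2 of \cite{Kumar}
in full.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:sys} describes the
matrices and proves the inequality, and Section~\ref{sec:pre} treats the three
preconditioners in turn.

\section{Notations}\label{sec:not}

All matrices are real, and SPD stands for symmetric positive definite. We write
$\sigma(X)$ for the set of eigenvalues of $X$. As in \cite{Kumar}, the condition
number $\kappa(X)$ is the largest modulus of an eigenvalue divided by the
smallest. We use the following textbook fact, which holds because $Y^{-1}X$ is
self-adjoint in the inner product defined by $Y$.

\begin{fact}\label{fact}
Let $X$ be symmetric and let $Y$ be SPD. Then $Y^{-1}X$ has real eigenvalues, and
its eigenvectors can be chosen real. For $z\ne0$, the quotient $z^TXz/z^TYz$ lies
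between $\lambda_{\min}(Y^{-1}X)$ and $\lambda_{\max}(Y^{-1}X)$.
\end{fact}

\section{Linear System for Cahn--Hilliard with Obstacle Potential}\label{sec:sys}

\subsection{The matrices}

Throughout the paper, $K,M\in\mathbb{R}^{n\times n}$ are arbitrary SPD matrices
and $\eta>0$. In the application, $M$ is the mass matrix on the unit square and
$\eta$ is the product of the time step and the interface parameter. The matrix
$K$, written $\bar K$ in \cite{Kumar}, is then $K_0+mm^T$, where $K_0$ is the
Neumann stiffness matrix, $m=M\mathbf1$ and $\mathbf1=(1,\dots,1)^T$.

The negative Schur complement of $\cA$ and its approximation are
\[
S=\eta K+MK^{-1}M,\qquad \Spre=(M+\sqrt\eta\,K)K^{-1}(M+\sqrt\eta\,K).
\]
Both are SPD. The three preconditioners are
\[
\Bbd=\begin{pmatrix}K+\eta^{-1/2}M&0\\0&\eta K+\eta^{1/2}M\end{pmatrix},\quad
\Bbt=\begin{pmatrix}K&0\\M&-\Spre\end{pmatrix},\quad
\Bsc=\begin{pmatrix}K&0\\0&\Spre\end{pmatrix}.
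\]

Put $L=\eta^{-1/2}M$ and $H=K+L$. Multiply $\cA$ and each preconditioner $\cB$ on
both sides by $\diag(I,\eta^{-1/2}I)$, and divide $S$ and $\Spre$ by $\eta$. This
changes neither $\sigma(\cB^{-1}\cA)$ nor $\Spre^{-1}S$. Keeping the same names,
we may therefore work with $S=K+LK^{-1}L$, $\Spre=HK^{-1}H$ and
\[
\cA=\begin{pmatrix}K&L\\L&-K\end{pmatrix},\quad
\Bbd=\begin{pmatrix}H&0\\0&H\end{pmatrix},\quad
\Bbt=\begin{pmatrix}K&0\\L&-\Spre\end{pmatrix},\quad
\Bsc=\begin{pmatrix}K&0\\0&\Spre\end{pmatrix}.
\]

\subsection{Properties of the blocks}

We use the inner product $\langle x,y\rangle=x^TK^{-1}y$ on $\mathbb{R}^n$, and
$\|\cdot\|$ always denotes its norm. The reason for this choice is that
\begin{equation}\label{eq:cross}
\langle Ku,Lv\rangle=u^TLv=\langle Lu,Kv\rangle
\qquad\text{for all }u,v\in\mathbb{R}^n.
\end{equation}

\begin{lemma}\label{lem:key}
For every $v\ne0$,
\[
\tfrac12\|Hv\|^2\le\|Kv\|^2+\|Lv\|^2<\|Hv\|^2,
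\]
with equality on the left if and only if $Kv=Lv$.
\end{lemma}

\begin{proof}
Expand $\|Hv\|^2=\|Kv+Lv\|^2$. The middle expression exceeds the left one by
$\frac12\|Kv-Lv\|^2$, and the right one exceeds the middle one by
$2\langle Kv,Lv\rangle=2v^TLv>0$.
\end{proof}

\section{Preconditioners for the Linear System}\label{sec:pre}

\subsection{Block Diagonal Preconditioner (BD)}

\begin{theorem}[\textbf{Eigenvalues of $\Bbd^{-1}\cA$}]\label{th:bd}
For SPD matrices $K,M$ and $\eta>0$,
\[
\sigma(\Bbd^{-1}\cA)\subset
\Bigl(-1,-\frac1{\sqrt2}\Bigr]\cup\Bigl[\frac1{\sqrt2},1\Bigr).
\]
If $K-\eta^{-1/2}M$ is nonsingular, then $\pm1/\sqrt2$ are not eigenvalues.
\end{theorem}

\begin{proof}
By Fact~\ref{fact}, an eigenvalue $\lambda$ is real and has a real eigenvector
$(u,v)\neq0$:
\begin{equation}\label{eq:rows}
Ku+Lv=\lambda Hu,\qquad Lu-Kv=\lambda Hv.
\end{equation}
Take squared norms and add. The mixed terms cancel by \eqref{eq:cross}, which
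leaves
\begin{equation}\label{eq:sum}
\bigl(\|Ku\|^2+\|Lu\|^2\bigr)+\bigl(\|Kv\|^2+\|Lv\|^2\bigr)
=\lambda^2\bigl(\|Hu\|^2+\|Hv\|^2\bigr).
\end{equation}
Lemma~\ref{lem:key}, applied to those of $u,v$ that are nonzero, gives
$\frac12\le\lambda^2<1$. Equality forces $Ku=Lu$ and $Kv=Lv$, so that $K-L$ is
singular.
\end{proof}

\begin{corollary}[\textbf{Condition number of $\Bbd^{-1}\cA$}]
We have $\kappa(\Bbd^{-1}\cA)<\sqrt2$.
\end{corollary}

\begin{remark}[\textbf{The endpoints $\pm1/\sqrt2$}]
The condition in Theorem~\ref{th:bd} is necessary. If $Kw=Lw$ with $w\ne0$, then
$(u,v)=(w,(2\lambda-1)w)$ solves \eqref{eq:rows} for both values
$\lambda=\pm1/\sqrt2$. The open intervals printed in \cite[Theorem~5.1]{Kumar}
are thus valid precisely when $\eta^{-1/2}\notin\sigma(M^{-1}K)$, which excludes
at most $n$ values of $\eta$. In the application $m^T\mathbf1=1$, hence
$K\mathbf1=m=M\mathbf1$, and $\eta=1$ is such a value on every mesh.
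\end{remark}

We turn to the truncated system. Deleting the rows and columns of the active
unknowns replaces a block matrix $X$ by $Z^TXZ$, where $Z$ consists of the
remaining columns of the identity. The next lemma is the Rayleigh quotient
argument of \cite[Lemma~5.2]{Kumar}, included for completeness.

\begin{lemma}[\textbf{Extreme eigenvalues after truncation}]\label{lem:trunc}
Let $\cB$ be $\Bbd$ or $\Bsc$, and let $Z\in\mathbb{R}^{2n\times k}$ have rank
$k$. Every eigenvalue of $(Z^T\cB Z)^{-1}Z^T\cA Z$ lies between
$\lambda_{\min}(\cB^{-1}\cA)$ and $\lambda_{\max}(\cB^{-1}\cA)$.
\end{lemma}

\begin{proof}
The matrix $Z^T\cB Z$ is SPD. An eigenvalue with real eigenvector $y$ equals
$z^T\cA z/z^T\cB z$, where $z=Zy\neq0$. Now apply Fact~\ref{fact}.
\end{proof}

\begin{remark}[\textbf{Eigenvalues near zero}]\label{rem:gap}
Truncation need not preserve the gap around zero. Take $\cB=\Bbd$, and delete a
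nonempty set of components of $u$ and none of $v$. Let $j$ be a deleted index,
$v=M^{-1}e_j$ and $y=(0,v)$. With $X=Z^T\cA Z$ and $Y=Z^T\Bbd Z$, we have
$Xy=(0,-Kv)$. Apply Fact~\ref{fact} to $XY^{-1}X$ and $Y$. Since $H-L$ is SPD,
\[
\min_{\lambda\in\sigma(Y^{-1}X)}\lambda^2
\le\frac{v^TKH^{-1}Kv}{v^THv}
\le\eta\,\frac{v^TKM^{-1}Kv}{v^TMv}.
\]
For fixed $K$ and $M$, this tends to zero with $\eta$. The truncated
preconditioner proposed in \cite[Remark~5.2]{Kumar} also modifies the second
diagonal block, and we make no claim about it.
\end{remark}

\subsection{Block Triangular Schur Complement Preconditioner (BTDSC)}

Here we keep the known argument \cite{PW,Kumar}. Block multiplication and the
definition of the norm give
\[
\cA=\Bbt\begin{pmatrix}I&K^{-1}L\\0&\Spre^{-1}S\end{pmatrix},
\qquad
\frac{v^TSv}{v^T\Spre v}=\frac{\|Kv\|^2+\|Lv\|^2}{\|Hv\|^2}\quad(v\neq0).
\]
Every eigenvalue of $\Spre^{-1}S$ is a value of this quotient, and the smallest
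eigenvalue is its minimum. Lemma~\ref{lem:key} therefore proves the following
theorem.

\begin{theorem}[\textbf{Eigenvalues of $\Bbt^{-1}\cA$}]\label{th:bt}
For SPD matrices $K,M$ and $\eta>0$, the matrix $\Bbt^{-1}\cA$ has the eigenvalue
$1$ with multiplicity $n$. Its other eigenvalues are those of $\Spre^{-1}S$, and
\[
\sigma(\Spre^{-1}S)\subset[1/2,1).
\]
The value $1/2$ occurs if and only if $K-\eta^{-1/2}M$ is singular.
\end{theorem}

\begin{corollary}[\textbf{Condition number of $\Bbt^{-1}\cA$}]
We have $\kappa(\Spre^{-1}S)<2$ and $\kappa(\Bbt^{-1}\cA)\le2$. The second
inequality is strict if and only if $K-\eta^{-1/2}M$ is nonsingular.
\end{corollary}

\begin{remark}
Identity \eqref{eq:sum} reads $u^TSu+v^TSv=\lambda^2(u^T\Spre u+v^T\Spre v)$.
This explains why Zulehner's constant $1/\sqrt2$ is the square root of the
constant $1/2$ of Pearson and Wathen.
\end{remark}

\subsection{Block Diagonal Schur Complement Preconditioner (BDSC)}

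We begin by eliminating $u$, as is customary for saddle point matrices
\cite{RW,SW}. By Fact~\ref{fact}, an eigenvalue $\lambda$ of $\Bsc^{-1}\cA$ is
real and has a real eigenvector $(u,v)\ne0$:
\[
Lv=(\lambda-1)Ku,\qquad Lu-Kv=\lambda\Spre v.
\]
The second equation shows that $v\ne0$, and the first then shows that
$\lambda\ne1$. Normalize so that $\|Hv\|=1$, and put $a=\|Kv\|$ and $b=\|Lv\|$.
The first equation gives $v^TLu=\langle Ku,Lv\rangle=b^2/(\lambda-1)$.
Multiplying the second by $v^T$, we obtain
\begin{equation}\label{eq:scalar}
\frac{b^2}{\lambda-1}-a^2=\lambda,\qquad\text{where}\quad a^2+b^2<1\le a+b
\end{equation}
by Lemma~\ref{lem:key} and the triangle inequality. This scalar relation contains
all the bounds.

\begin{theorem}[\textbf{Eigenvalues of $\Bsc^{-1}\cA$}]\label{th:sc}
For SPD matrices $K,M$ and $\eta>0$,
\[
\sigma(\Bsc^{-1}\cA)\subset
\bigl(-1,\,1-\sqrt2\,\bigr]\cup\Bigl(1,\,\frac{1+\sqrt5}2\Bigr).
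\]
\end{theorem}

\begin{proof}
If $\lambda>1$, then \eqref{eq:scalar} gives $\lambda(\lambda-1)\le b^2<1$, so
$\lambda<(1+\sqrt5)/2$.

If $\lambda<1$, put $s=1-\lambda>0$. Then \eqref{eq:scalar} reads
$s-1=a^2+b^2/s$, and the Cauchy--Schwarz inequality gives
\[
s^2-1=(1+s)\Bigl(a^2+\frac{b^2}{s}\Bigr)\ge(a+b)^2\ge1.
\]
Hence $s\ge\sqrt2$. In particular $s>1$, so $s-1\le a^2+b^2<1$. Thus
$\sqrt2\le s<2$, that is, $-1<\lambda\le1-\sqrt2$.
\end{proof}

This is slightly stronger than \cite[Theorem~5.4]{Kumar}, where both intervals
are closed.

\begin{corollary}[\textbf{Condition number of $\Bsc^{-1}\cA$}]
We have
\[
\kappa(\Bsc^{-1}\cA)<\frac{1+\sqrt5}{2(\sqrt2-1)}.
\]
\end{corollary}

\section{Conclusion}

In the inner product defined by $K^{-1}$, the form $\langle Ku,Lv\rangle$ is
symmetric and positive definite. Symmetry cancels the mixed terms in the block
diagonal case, and positivity gives the upper bound in Lemma~\ref{lem:key}. The
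eigenvalue bounds for all three preconditioners then take a few lines each. They
hold for the untruncated system with exact block solves, for all SPD matrices
$K,M$ and all $\eta>0$. For the two symmetric preconditioners, the outer bounds
persist when the same rows and columns are deleted from the matrix and the
preconditioner, while Remark~\ref{rem:gap} shows that the gap around zero can be
lost.

\begin{thebibliography}{99}

\bibitem{BCW}
Z.-Z. Bai, F. Chen and Z.-Q. Wang.
Additive block diagonal preconditioning for block two-by-two linear systems of
skew-Hamiltonian coefficient matrices.
\emph{Numer. Algorithms}, 62:655--675, 2013.

\bibitem{BE}
J. F. Blowey and C. M. Elliott.
The Cahn--Hilliard gradient theory for phase separation with non-smooth free
energy. Part I: Mathematical analysis.
\emph{European J. Appl. Math.}, 2:233--280, 1991.

\bibitem{BSB}
J. Bosch, M. Stoll and P. Benner.
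Fast solution of Cahn--Hilliard variational inequalities using implicit time
discretization and finite elements.
\emph{J. Comput. Phys.}, 262:38--57, 2014.

\bibitem{BDS}
S. C. Brenner, A. E. Diegel and L.-Y. Sung.
A robust solver for a mixed finite element method for the Cahn--Hilliard
equation. arXiv:1709.04003, 2017.

\bibitem{CH}
J. W. Cahn and J. E. Hilliard.
Free energy of a nonuniform system. I. Interfacial free energy.
\emph{J. Chem. Phys.}, 28:258--267, 1958.

\bibitem{GK}
C. Gr\"aser and R. Kornhuber.
Nonsmooth Newton methods for set-valued saddle point problems.
\emph{SIAM J. Numer. Anal.}, 47:1251--1273, 2009.

\bibitem{KSZ}
W. Krendl, V. Simoncini and W. Zulehner.
Stability estimates and structural spectral properties of saddle point problems.
\emph{Numer. Math.}, 124:183--213, 2013. arXiv:1202.3330.

\bibitem{Kumar}
P. Kumar.
Preconditioners for saddle point problems on truncated domains in phase
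separation modelling. arXiv:1709.10339, 2017.

\bibitem{PW}
J. W. Pearson and A. J. Wathen.
A new approximation of the Schur complement in preconditioners for
PDE-constrained optimization.
\emph{Numer. Linear Algebra Appl.}, 19:816--829, 2012.

\bibitem{RW}
T. Rusten and R. Winther.
A preconditioned iterative method for saddlepoint problems.
\emph{SIAM J. Matrix Anal. Appl.}, 13:887--904, 1992.

\bibitem{SW}
D. Silvester and A. Wathen.
Fast iterative solution of stabilised Stokes systems. Part II: Using general
block preconditioners.
\emph{SIAM J. Numer. Anal.}, 31:1352--1367, 1994.

\bibitem{Zulehner}
W. Zulehner.
Nonstandard norms and robust estimates for saddle point problems.
\emph{SIAM J. Matrix Anal. Appl.}, 32:536--560, 2011.

\end{thebibliography}

\end{document}
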